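# ASYMPTOTICALLY SHARP TOLERANCES FOR THE KLESSIG-POLAK TEST IN THE POLAK-RIBIÈRE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An algorithm which calls for a minimization along a line cannot be run until one has said when that minimization is to be broken off. The usual device is a test containing a tolerance. A convergence proof shows that some tolerance is safe, but leaves open how much of the precision demanded is really needed. To settle this, one must find the largest safe tolerance and exhibit a failure just beyond it.

In this paper we do so, asymptotically for large condition numbers, for the test by which Klessig and Polak [1] implemented the conjugate gradient algorithm of Polak and Ribière [2]. The problem to be solved is

$$\min\{f(z)\mid z\in\mathbb R^n\},\tag{1.1}$$

where $f$ is twice continuously differentiable and, for some $0<m<M$,

$$m\|y\|^2\le\langle y,\nabla^2f(z)y\rangle\le M\|y\|^2\quad\text{for all }y,z.\tag{1.2}$$

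Dividing $f$ by $m$, we take $m=1$ and $M=\kappa$, and denote the resulting class by $\mathcal F_\kappa$. The minimizer of $f$ is $\hat z$, and $\hat f=f(\hat z)$.

**(1.3) The Polak-Ribière Algorithm with Tolerance $\delta\in[0,1)$.**

*Step 0:* Given $z_0$, put $i=0$ and $g_0=h_0=-\nabla f(z_0)$. Stop if $g_0=0$.

*Step 1:* Choose any real $\lambda_i$ for which $z_{i+1}=z_i+\lambda_ih_i$ and $g_{i+1}=-\nabla f(z_{i+1})$ satisfy

$$|\langle g_{i+1},h_i\rangle|\le\delta\,\|g_{i+1}\|\,\|h_i\|.\tag{1.4}$$

*Step 2:* Stop if $g_{i+1}=0$. Otherwise put

$$\gamma_i=\langle g_{i+1}-g_i,g_{i+1}\rangle/\|g_i\|^2,\qquad h_{i+1}=g_{i+1}+\gamma_ih_i,\tag{1.5}$$

increase $i$ by one, and return to Step 1. □

We call any sequence so obtained a *run*. A run *converges* if it stops or if $z_i\to\hat z$. It is *monotone* if $f(z_{i+1})\le f(z_i)$ for all $i$. A run for one tolerance is also a run for every larger one.

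The first algorithm of [1] meets the test (1.4) by means of Armijo steps along the line. It reduces $\delta$ and a second parameter $\rho>0$ whenever it observes a violation of the *angle property*

$$\langle g_i,h_i\rangle\ge\rho\,\|g_i\|\,\|h_i\|.\tag{1.6}$$

**(1.7) Theorem (Klessig-Polak [1], (2.43) and (2.53)):** For that algorithm, if the tolerance falls below $1/(2\kappa(\kappa+1))$, then the ratios $\|h_i\|/\|g_i\|$ are bounded. The parameters are reduced only finitely often. □

For exact searches the following bound is known.

**(1.8) Theorem (Das Gupta-Freund-Sun-Taylor [3], Lemma 2.1):** If $\delta=0$, then (1.6) holds for all $i$ with $\rho=2\sqrt\kappa/(\kappa+1)$. □

Much of the work on inexact searches, such as that of Lenard [4], compares $\langle g_{i+1},h_i\rangle$ with $\langle g_i,h_i\rangle$ instead of using (1.4). An example of Dai, described in [5], shows that a small tolerance of that kind does not prevent uphill directions, even for strongly convex functions. Powell [6] showed that the algorithm with exact searches can fail on nonconvex functions. We know of no earlier sharp result for (1.4) with $\delta>0$.

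We shall establish three thresholds.

| Property required for every $f\in\mathcal F_\kappa$ | Threshold $\delta^*(\kappa)$ | Example exists for |
|---|---|---|
| Every run satisfies (1.6) for some $\rho>0$ | $\dfrac{2}{3\sqrt\kappa}$ | $n\ge2$ |
| Every monotone run converges | $\dfrac1{\sqrt\kappa}$ | $n\ge2$ |
| Every run converges | $\sqrt{\dfrac{\log\log\kappa}{\kappa\log\kappa}}$ | $n\ge3$ |

Each line has the following meaning. Fix $c\in(0,1)$ and let $\kappa$ be sufficiently large, depending only on $c$. If $\delta\le(1-c)\delta^*$, the property holds in every dimension. If $\delta\ge(1+c)\delta^*$, it fails for some $C^\infty$ function in $\mathcal F_\kappa$.

The third line is our main result. Its threshold lies below the first, so the algorithm can cycle forever on a strongly convex function while (1.4) and (1.6) both hold at every step.

The examples keep $\delta$ fixed and use steps which pass (1.4) but need not be Armijo steps. They mark the limits of the test, and do not contradict the convergence theorem of [1].

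As in [6], we prescribe the iterates first and construct the function afterwards. For this we use the interpolation theorem of Taylor, Hendrickx and Glineur [7], which was applied to cycles of other methods in [8]. Lemma (4.9) makes quantitative the observation, due to Powell [9] and developed in [10], that the algorithm forgets its old direction when the gradient changes little.

The three lines of the table are proved in Theorems (2.9) and (2.12), (3.2) and (3.9), and (4.11) and (4.12), respectively. The symbols $o$, $O$ and $\sim$ refer to $\kappa\to\infty$, uniformly in the iteration indices.

## 2. THE TOLERANCE WHICH PRESERVES THE ANGLE PROPERTY

**(2.1) Notation:** A bar denotes normalization to unit length. We put $f_i=f(z_i)$, $G_i=\|g_i\|$, $s_i=z_{i+1}-z_i$, $y_i=g_i-g_{i+1}$, and

$$r_i=\frac{\|h_i\|}{G_i},\qquad q_i=\frac{G_{i+1}}{G_i},\qquad t_i=\frac{\gamma_i\|h_i\|}{G_{i+1}},$$

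$$\rho_i=\langle\bar g_i,\bar h_i\rangle,\qquad\sigma_i=\langle\bar g_i,\bar g_{i+1}\rangle,\qquad c_i=\langle\bar g_{i+1},\bar h_i\rangle,$$

with $t_{-1}=c_{-1}=0$. □

The test (1.4) reads $|c_i|\le\delta$, and (1.5) is equivalent to

$$r_{i+1}\bar h_{i+1}=\bar g_{i+1}+t_i\bar h_i,\qquad t_i=r_i(q_i-\sigma_i)=-r_i\langle y_i,\bar g_{i+1}\rangle/G_i.\tag{2.2}$$

It follows that

$$r_{i+1}\rho_{i+1}=1+t_ic_i,\qquad r_{i+1}^2=1+2t_ic_i+t_i^2\ge1-\delta^2,\tag{2.3}$$

$$r_i\langle y_i,\bar h_i\rangle/G_i=1+t_{i-1}c_{i-1}-r_iq_ic_i.\tag{2.4}$$

For any family of triples $(z_i,g_i,f_i)$, let

$$\begin{aligned}Q(s,y)&=\frac{\|s\|^2}2+\frac{\|y-s\|^2}{2(\kappa-1)},\\ S_{ij}&=f_j-f_i+\langle g_i,z_j-z_i\rangle-Q(z_i-z_j,\,g_j-g_i).\end{aligned}\tag{2.5}$$

Since $2\sqrt\kappa\,|\langle y,s\rangle|\le\kappa\|s\|^2+\|y\|^2$, we have

$$\frac{\kappa\|s\|^2+\|y\|^2}{2(\kappa+\sqrt\kappa)}\le Q(s,y)\le\frac{\kappa\|s\|^2+\|y\|^2}{2(\kappa-\sqrt\kappa)}.\tag{2.6}$$

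The next lemma is Theorem 4 of [7], with a smoothing step added.

**(2.7) Lemma:** If $f\in\mathcal F_\kappa$, $f_i=f(z_i)$ and $g_i=-\nabla f(z_i)$, then all $S_{ij}\ge0$. Conversely, every finite family with $S_{ij}>0$ for all $i\ne j$ arises in this way from a $C^\infty$ function in $\mathcal F_\kappa$.

*Proof:* Put $F_i=f_i-\frac12\|z_i\|^2$ and $p_i=-g_i-z_i$. Then

$$S_{ij}=F_j-F_i-\langle p_i,z_j-z_i\rangle-\frac{\|p_i-p_j\|^2}{2(\kappa-1)}.$$

The first assertion is thus the standard inequality for the convex function $f-\frac12\|\cdot\|^2$, whose gradient is $(\kappa-1)$-Lipschitz. For the converse, let

$$\Phi(x)=\max_i\Big\{F_i+\langle p_i,x-z_i\rangle+\frac{\|p_i\|^2}{2(\kappa-1)}\Big\},\qquad F(z)=\min_x\Big\{\Phi(x)+\frac{\kappa-1}2\|z-x\|^2\Big\}.$$

The function $F$ is convex with a $(\kappa-1)$-Lipschitz gradient. At $x=z_j-p_j/(\kappa-1)$, the $j$th piece of $\Phi$ exceeds the $i$th by $S_{ij}>0$. Hence $F(z)=F_j+\langle p_j,z-z_j\rangle$ near $z_j$. Convolve $F$ with an even, nonnegative mollifier of small support, and add $\frac12\|z\|^2$. □

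Along a run, adding $S_{i,i+1}\ge0$ and $S_{i+1,i}\ge0$ gives $(\kappa+1)\langle y_i,s_i\rangle\ge\kappa\|s_i\|^2+\|y_i\|^2$. Hence

$$\|y_i\|^2\le(\kappa+1)\langle y_i,s_i\rangle,\qquad\|y_i\|\le K|\langle y_i,\bar h_i\rangle|,\quad\text{where }K=\frac{\kappa+1}{2\sqrt\kappa}.\tag{2.8}$$

**(2.9) Theorem:** Suppose that $d=K\delta\in(0,1)$ and that

$$b=(1+\delta)\frac{d(1+d)}{(1-d)^2}<1.$$

Then every run on every $f\in\mathcal F_\kappa$ satisfies

$$\delta|t_i|\le b,\qquad\langle g_i,h_i\rangle\ge(1-b)\|g_i\|^2,\qquad\|h_i\|\le(1+b/\delta)\|g_i\|,\tag{2.10}$$

and hence (1.6). For fixed $D<2/3$ and large $\kappa$, the hypothesis holds whenever $0<\delta\le D/\sqrt\kappa$.

*Proof:* Put $\tau_i=\delta|t_i|$ and $x_i=t_ic_i$, so that $|x_i|\le\tau_i$. Let $W=(1+\delta)(1+d)/(1-d)$. We prove by induction that

$$\tau_i\le b,\qquad1+\delta+x_i+\tau_i\le W.\tag{2.11}$$

This is true for $i=-1$. Assume it for $i-1$. By (2.2), (2.8) and (2.4),

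$$\tau_i/d\le|w-x_i|,\qquad\text{where }w=1+x_{i-1}-r_i\sigma_ic_i.$$

Since $|r_i\sigma_ic_i|\le\delta+\tau_{i-1}$, we have $-(1+\delta)\le w\le W$.

We claim that $\tau_i/d+x_i\le W$. This is immediate if $w\ge x_i$. Otherwise $\tau_i/d\le\tau_i+1+\delta$, and so $\tau_i/d+x_i\le\tau_i(1+d)/d\le W$.

The claim and $x_i\ge-\tau_i$ give $\tau_i\le dW/(1-d)=b$. The claim and $x_i\le\tau_i$ give

$$x_i+\tau_i\le\frac{2d}{1+d}\Big(\frac{\tau_i}d+x_i\Big)\le\frac{2dW}{1+d}=W-1-\delta.$$

This proves (2.11), and (2.10) follows from (2.3). For the last assertion, note that $K\sim\sqrt\kappa/2$ and that $d(1+d)<(1-d)^2$ when $d<1/3$. □

The constant $2/3$ cannot be increased, even if every step is required to lower $f$.

**(2.12) Theorem:** Let $n\ge2$ and $D>2/3$. For large $\kappa$ and $\delta\ge D/\sqrt\kappa$, there are a $C^\infty$ function $f\in\mathcal F_\kappa$, a run, and an index $N$ such that $\lambda_i>0$ and $f_{i+1}<f_i$ for $i\le N$, while $\langle g_{N+1},h_{N+1}\rangle<0$.

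*Proof:* We may assume that $D<1$ and $\delta=D/\sqrt\kappa$. Fix $\tau\in(3/4,1)$ with $\chi=1/\tau+D>2$, and put $q=\kappa^{-3/4}$. We work in a plane, starting from a unit vector $g_0=h_0$ and defining the $h_i$ by (1.5). Write $\bar g_i=\rho_i\bar h_i+\sqrt{1-\rho_i^2}\,u_i$, where $u_i$ is a unit vector orthogonal to $h_i$.

As long as $r_i<\tau\sqrt\kappa$, set

$$g_{i+1}=qG_i\Big(c_i\bar h_i-\sqrt{1-c_i^2}\,u_i\Big),$$

with $c_i=0$ if $r_i<\sqrt\kappa/4$ and $c_i=\delta$ otherwise. If $t_{i-1}\ge0$, then (2.2) and (2.3) give

$$t_i=qr_i+t_{i-1}\Big(\sqrt{1-c_{i-1}^2}\sqrt{1-c_i^2}-c_{i-1}c_i\Big)-c_i.$$

If $c_{i-1}=c_i=0$, then $t_i-t_{i-1}=qr_i$. If $c_i=\delta$, then $qr_i-3\delta\le t_i-t_{i-1}\le qr_i$, and $qr_i\ge\kappa^{-1/4}/4$. By induction, $t_i$, $c_i$ and $r_i$ are nondecreasing, $t_i-t_{i-1}\ge q/2$, and $r_{i+1}\le r_i+2$. Thus there is a first $N$ with $r_N\ge\tau\sqrt\kappa$, and (2.3) gives

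$$\sqrt\kappa\,\rho_i\ge\chi-o(1)\quad(i\le N),\qquad\sqrt\kappa\,\rho_N\to\chi.$$

Now set $c_N=-\frac23\kappa^{-1/2}$ and $g_{N+1}=3G_N\big(c_N\bar h_N+\sqrt{1-c_N^2}\,u_N\big)$. Then $t_N\sim2\tau\sqrt\kappa$, so that

$$r_{N+1}\rho_{N+1}=1+t_Nc_N\to1-4\tau/3<0.$$

It remains to construct $f$. For $i\le N$, define the points and values by

$$s_i=\kappa^{-1/2}\|y_i\|\bar h_i,\qquad f_i-f_{i+1}=\tfrac12\langle g_i+g_{i+1},s_i\rangle.$$

These differences are positive; for $i=N$ this is because $\sqrt\kappa(\rho_N+3c_N)\to\chi-2$. We have $\|y_i\|\sim G_i$ for $i<N$, and $\|y_N\|\sim2G_N$. In both cases

$$\kappa\langle y_i,s_i\rangle\ge(1+\chi/2-o(1))\|y_i\|^2,\qquad\kappa Q(s_i,y_i)\sim\|y_i\|^2.$$

Consequently

$$S_{i,i+1}=S_{i+1,i}=\tfrac12\langle y_i,s_i\rangle-Q(s_i,y_i)\ge\Big(\frac{\chi-2}4-o(1)\Big)\frac{G_i^2}\kappa.$$

Let $j\ge i+2$. Since $\sum_{l>i}G_l=O(qG_i)$, we have

$$\|g_j-g_{i+1}\|=O(qG_i),\quad\|z_j-z_{i+1}\|=O(qG_i/\sqrt\kappa),\quad|f_j-f_{i+1}|=O(q^2G_i^2/\sqrt\kappa).$$

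Hence $S_{ij}$ and $S_{ji}$ differ from $S_{i,i+1}$ by $O(\kappa^{-5/4}G_i^2)$, and are positive. Lemma (2.7) supplies $f$. □

## 3. THE TOLERANCE WHICH ENSURES CONVERGENCE OF MONOTONE RUNS

Put $L=\kappa+\sqrt\kappa$ and $\beta=L^2\delta^2/(2\kappa)\sim\kappa\delta^2/2$. From $S_{i+1,i}\ge0$, (2.6) and (1.4),

$$L(f_i-f_{i+1})\ge-L\delta G_{i+1}\|s_i\|+\tfrac\kappa2\|s_i\|^2+\tfrac12\|y_i\|^2.$$

Minimizing over $\|s_i\|$, we find that every run satisfies

$$C_i:=L(f_i-f_{i+1})+\beta G_{i+1}^2\ge\tfrac12\|y_i\|^2.\tag{3.1}$$

**(3.2) Theorem:** Let $0<D<1$. For large $\kappa$ and $\delta\le D/\sqrt\kappa$, every monotone run on every $f\in\mathcal F_\kappa$ converges.

*Proof:* Otherwise $f_i$ decreases to a limit greater than $\hat f$, and the $G_i$ lie between two positive constants. Put $D'=(1+D)/2$ and $a_i=r_i/G_i$. By (3.1), $\|y_i\|\le D'G_{i+1}$ for all large $i$. By (2.2), $|t_i|\le a_i\|y_i\|$, and so

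$$a_{i+1}\le1/G_{i+1}+D'a_i.$$

Thus $a^*=\limsup a_i$ is finite, and it is positive by (2.3).

Take a subsequence along which $a_{i+1}\to a^*$. Along it, $\liminf1/G_{i+1}\ge(1-D')a^*$. Eventually, therefore, $r_iq_i=a_iG_{i+1}\le2/(1-D')$. Since $G_i\le2G_{i+1}$, the numbers $r_i$ and $|t_{i-1}|$ are also bounded in terms of $D$ alone. Now (2.4) and (2.2) give

$$a_i\langle y_i,\bar h_i\rangle=1+O(\delta),\qquad a_i\langle y_i,\bar g_{i+1}\rangle=-t_i.$$

The Gram matrix of $\bar h_i$ and $\bar g_{i+1}$ has norm at most $1+\delta$. Hence

$$r_{i+1}^2\le(1+\delta)(1+t_i^2)\le(1+O(\delta))\,a_i^2\|y_i\|^2.$$

It follows that $a^*\le(1+O(\delta))D'a^*$, which is impossible for large $\kappa$. □

Both of our nonconvergent runs travel around a closed polygon. The next lemma reduces the recurrence (1.5) to one scalar equation for its shape.

**(3.3) Definition:** Let $P_0,\dots,P_N=P_0$ be a closed polygon in $\mathbb R^n$, with indices taken modulo $N$. Write $P_{i+1}-P_i=\ell_iw_i$, where $\ell_i>0$ and $\|w_i\|=1$. Suppose that the *turning angle* $\eta_i$ between $w_{i-1}$ and $w_i$ lies in $(0,\pi)$. Define the unit vector $\mathbf n_i\perp w_{i-1}$ by

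$$w_i=\cos\eta_i\,w_{i-1}+\sin\eta_i\,\mathbf n_i.$$

With $\alpha=\arcsin\delta$, put $\bar g_i=\cos\alpha\,\mathbf n_i-\sin\alpha\,w_{i-1}$, $H_{ij}=\langle\mathbf n_i,P_j-P_i\rangle$, and

$$q_i=\langle\bar g_i,\bar g_{i+1}\rangle+\sin\eta_i(\cot\eta_{i+1}+\tan\alpha)=\frac{\langle\mathbf n_i,w_{i+1}\rangle}{\sin\eta_{i+1}}+O(\delta).\tag{3.4}$$

The constant in $O(\delta)$ is absolute. □

If $w_{i-1},w_i,w_{i+1}$ are the directions of consecutive sides of a plane convex polygon, then

$$q_i=\frac{\sin(\eta_i+\eta_{i+1})}{\sin\eta_{i+1}}+\sin\eta_i\tan\alpha.\tag{3.5}$$

**(3.6) Lemma:** Suppose that all $q_i>0$ and $q_0q_1\cdots q_{N-1}=1$. Choose $G_i>0$ with $G_{i+1}=q_iG_i$, and put

$$z_i=\delta P_i,\qquad g_i=G_i\bar g_i,\qquad h_i=G_i\frac{\cos\alpha}{\sin\eta_i}\,w_i.$$

These periodic sequences satisfy (1.4) and (1.5), with $\lambda_i>0$. If $\eta_i=\pi/2+\alpha$, then $h_i=g_i$.

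Suppose also that $\delta\le2/\sqrt\kappa$, that all $G_i\le2$, and that the polygon has diameter at most $U$, where $U\ge1$. Then for any values $f_i$,

$$S_{i+1,i}=f_i-f_{i+1}+\delta^2G_{i+1}\ell_i-(1+o(1))\Big(\frac{\delta^2\ell_i^2}2+\frac{\|y_i\|^2}{2\kappa}\Big),\tag{3.7}$$

$$S_{ij}=f_j-f_i+\delta G_iH_{ij}+O(U^2/\kappa).\tag{3.8}$$

*Proof:* We have $c_i=-\delta$ and $r_i=\cos\alpha/\sin\eta_i$. The first equation in (2.2) holds with

$$t_i=\cos\alpha\cot\eta_{i+1}+\sin\alpha,$$

which vanishes when $\eta_{i+1}=\pi/2+\alpha$. The second equation in (2.2) is then the definition (3.4). The two estimates follow from (2.5), (2.6) and $\|\bar g_i-\mathbf n_i\|\le2\delta$. □

**(3.9) Theorem:** Let $n\ge2$ and $D>1$. For large $\kappa$ and $\delta\ge D/\sqrt\kappa$, there are a $C^\infty$ function $f\in\mathcal F_\kappa$ and a monotone run which, after its first step, cycles through six distinct points of equal function value.

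*Proof:* We may assume that $D\le2$ and $\delta=D/\sqrt\kappa$. Consider a plane convex hexagon with turning angles

$$\pi/3+\xi,\ \ \pi/3,\ \ \pi/3,\ \ \pi/3-\xi,\ \ \pi/3,\ \ \pi/3.$$

The product of the first terms in (3.5) is $1-\frac43\sin^2\xi$. Hence $\prod q_i$ exceeds $1$ at $\xi=0$ and is less than $1$ at $\xi=\delta^{1/3}$. Choose $\xi$ between these values so that $\prod q_i=1$.

Give four sides length $1$, and close the hexagon by adjusting two adjacent sides. Then $\ell_i\sim1$, and we may take $G_i\sim1$, so that $\|y_i\|\sim1$. Put all $f_i=0$. By (3.7),

$$\kappa S_{i+1,i}\to(D^2-1)/2>0.$$

By (3.8), $S_{ij}\ge(\sqrt3/2-o(1))\delta$ for $j\ne i-1,i$.

To enter the cycle, add the triple

$$z_*=z_0-2\delta w_0,\qquad g_*=\frac{G_1}{t_0-\delta}\,w_0,\qquad f_*=2\delta.$$

The step from $z_*$ to $z_1$ is along $g_*$ and passes (1.4). By (2.2), it produces the direction $h_1$.

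We have $\|g_*\|\to\sqrt3$. In the regular hexagon of unit side, $|\langle\mathbf n_i,w_0\rangle|\le\sqrt3/2$ and $\langle w_0,P_i-P_0\rangle\ge-1/2$. Therefore

$$S_{i*}\ge(2-\sqrt3-o(1))\delta>0,\qquad S_{*i}\ge(\tfrac32\sqrt3-2-o(1))\delta>0.$$

Lemma (2.7) supplies $f$, and we start the run at $z_*$. □

## 4. THE TOLERANCE WHICH ENSURES CONVERGENCE OF ALL RUNS

We now rely on (1.4) alone, as one does when the search uses only derivatives. Throughout this section,

$$\mu=\frac{\log\kappa}{\log\log\kappa}.$$

The threshold comes from the following balance. By (3.1), a step with gradient norm $G$ can raise $Lf$ by about $\kappa\delta^2G^2/2$, provided that the gradient hardly changes. It will turn out that about $\mu/2$ such steps can be taken in succession, and that preparing a new succession lowers $Lf$ by about $G^2/4$.

For $j<N$, put

$$\Gamma_{jN}=\sum_{i=j}^{N-1}C_i+\tfrac12G_N^2.$$

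**(4.1) Theorem:** Suppose that, for an infinite run on $f\in\mathcal F_\kappa$, there is a $\Theta$ with $\Theta\beta<1$ and

$$\sum_{i=j}^NG_i^2\le\Theta\,\Gamma_{jN}\quad\text{for all }j<N.\tag{4.2}$$

Then, for every $\Omega\ge\Theta L/(1-\Theta\beta)$,

$$f_j-\hat f\le\Omega(1-1/\Omega)^j(f_0-\hat f).\tag{4.3}$$

*Proof:* Since $\frac12G_N^2\le L(f_N-\hat f)$, the definition of $C_i$ gives

$$\Gamma_{jN}\le L(f_j-\hat f)+\beta\sum_{i=j}^NG_i^2.$$

Hence $\sum_{i\ge j}G_i^2\le\Omega(f_j-\hat f)$. Since $f_i-\hat f\le G_i^2$, the tails $E_j=\sum_{i\ge j}(f_i-\hat f)$ satisfy $E_j\le\Omega(E_j-E_{j+1})$. This implies (4.3). □

Two lemmas are needed to verify (4.2). In both we consider an infinite run with $0<\delta\le(\kappa\mu)^{-1/2}$, and we put $\varepsilon=\mu^{-1/2}$. For large $\kappa$, Theorem (2.9) gives

$$r_i,\ |t_i|\le\sqrt\kappa,\qquad\delta r_i,\ \delta|t_i|\le\varepsilon.\tag{4.4}$$

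The initial condition $h_0=g_0$ will not be used again. We may therefore take $j=0$ and write $\Gamma=\Gamma_{0N}$. We use the notation $x_+=\max(x,0)$.

**(4.5) Lemma:** Let $V=\sum_{i<N}(G_i^2-G_{i+1}^2)_++G_N^2$. Then $V\le(4+o(1))\Gamma$.

*Proof:* Put $A_i=\langle y_i,g_{i+1}\rangle$, $R_i=C_i-\frac12\|y_i\|^2\ge0$, and

$$B_i=\min\{\tfrac14G_{i+1}^2,\ \tfrac12(A_i)_+\},\qquad W_i=\tfrac14\min\{\|g_i-g_{i+1}\|^2,\ \|g_i-2g_{i+1}\|^2\}.$$

Since $G_i^2-G_{i+1}^2=\|y_i\|^2+2A_i$, inspection of the two possible values of $B_i$ gives

$$\tfrac14(G_i^2-G_{i+1}^2)_+\le\tfrac12\|y_i\|^2+B_i-W_i.\tag{4.6}$$

We claim that

$$(1-o(1))B_i\le W_{i+1}+\tfrac12(R_i+R_{i+1}).\tag{4.7}$$

This is trivial if $A_i\le0$. If $\sigma_{i+1}<\sqrt\varepsilon$, then $W_{i+1}\ge\frac14(1-\varepsilon)G_{i+1}^2$, and (4.7) holds again. Suppose, then, that $A_i>0$ and $\sigma_{i+1}\ge\sqrt\varepsilon$.

In this case $q_i<1$ and $t_i=-r_iA_i/(G_iG_{i+1})<0$. By (2.4) and (4.4), $r_i\langle y_i,\bar h_i\rangle/G_i$ lies within $2\varepsilon$ of $1$. Thus (2.8) gives

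$$s_i=\|s_i\|\bar h_i,\qquad L\|s_i\|\ge\frac{r_i\|y_i\|^2}{(1+2\varepsilon)G_i}.$$

Taking the inner product of (2.2) with $g_{i+2}$ gives

$$|t_i|\big(\langle g_{i+2},\bar h_i\rangle-\delta G_{i+2}\big)\ge(\sigma_{i+1}-2\varepsilon)G_{i+2}.$$

Next, by (1.4),

$$\langle g_{i+2},s_{i+1}\rangle\ge-\delta G_{i+2}\big(\|s_i\|+\|s_i+s_{i+1}\|\big).$$

Insert this in $S_{i+2,i}\ge0$, use (2.6), and minimize over $\|s_i+s_{i+1}\|$ as in (3.1). The result is

$$C_i+C_{i+1}\ge\tfrac12\|y_i+y_{i+1}\|^2+L\|s_i\|\big(\langle g_{i+2},\bar h_i\rangle-\delta G_{i+2}\big).$$

With $\vartheta=(1-2\sqrt\varepsilon)/(1+2\varepsilon)$, these estimates yield

$$R_i+R_{i+1}\ge\langle y_i,y_{i+1}\rangle+\vartheta\,\|y_i\|^2\langle g_{i+1},g_{i+2}\rangle/A_i.\tag{4.8}$$

By homogeneity take $G_{i+1}=1$. Write $y_i=A_ig_{i+1}+p$ and $g_{i+2}=xg_{i+1}+v$, where $p,v\perp g_{i+1}$ and $x>0$. Minimizing the right side of (4.8) over $p$ gives

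$$R_i+R_{i+1}\ge A_i\Big(1-(1-\vartheta)x-\frac{\|v\|^2}{4\vartheta x}\Big).$$

Let $\omega=\min\{1,\|v\|^2/(4x)\}$. For $l=1,2$,

$$\|g_{i+1}-lg_{i+2}\|^2\ge\omega\big((1-lx)^2+4l^2x\big)\ge\omega.$$

Hence $W_{i+1}\ge\omega B_i$. If $\omega=1$ or $x\ge2$, then $W_{i+1}\ge\frac14\ge B_i$. Otherwise,

$$\tfrac12(R_i+R_{i+1})\ge\tfrac12A_i(1-\omega-o(1))_+\ge(1-\omega-o(1))B_i.$$

This proves (4.7).

The right side of (4.7) is at most $C_i+C_{i+1}$, so the error terms $o(1)B_i$, for $i\le N-2$, sum to $o(1)\Gamma$. Now sum (4.6), using (4.7) for $i\le N-2$ and $B_{N-1}\le\frac14G_N^2$. The $W_i$ with $i\ge1$ cancel, and we obtain

$$\tfrac14V\le\sum_{i<N}\big(\tfrac12\|y_i\|^2+R_i\big)+\tfrac12G_N^2+o(1)\Gamma=(1+o(1))\Gamma.\qquad\square$$

**(4.9) Lemma:** $\sum_{i=0}^NG_i^2\le(2+o(1))\mu\Gamma$.

*Proof:* Put $\Lambda=\frac12\log\kappa$, $T=\Lambda/(\log\Lambda)^2$, and $u_i=\log\max\{r_i,1\}$. By (4.4), $0\le u_i\le\Lambda$. Let

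$$Z_i=|G_i^2-G_{i+1}^2|+\|y_i\|^2+\|y_{i+1}\|^2.$$

We claim that

$$G_i^2\log T\le G_i^2(u_i-u_{i+1})+2TZ_i\log T.\tag{4.10}$$

Suppose first that $Z_i\le G_i^2/T$. Then $q_i\sim1$ and $q_{i+1}\sim1$. Since $2|A_i|\le Z_i$, (2.2) gives $|t_i|\le(\frac12+o(1))r_i/T$. By (2.4) at the index $i+1$, and (4.4),

$$r_{i+1}\ge(1-o(1))G_{i+1}/\|y_{i+1}\|\ge(1-o(1))\sqrt T.$$

Hence $r_{i+1}\sim|t_i|$ and $1\le r_{i+1}\le r_i/T$, which proves (4.10) in this case.

Suppose next that $G_i^2<TZ_i$. From $r_{i+1}\le1+r_i\|y_i\|/G_i$ we get $u_{i+1}-u_i\le\|y_i\|/G_i$. Thus $G_i^2(u_{i+1}-u_i)\le\sqrt T\,Z_i$, and (4.10) holds again.

Summation by parts, with the weights $\Lambda-u_i\in[0,\Lambda]$, gives

$$\sum_{i\le N-2}G_i^2(u_i-u_{i+1})\le\Lambda\Big(\sum_{i\le N-2}(G_i^2-G_{i+1}^2)_++G_{N-1}^2\Big)\le\Lambda V.$$

Also, $\sum_{i\le N-2}Z_i\le2V+4\Gamma$ by (3.1), and $G_{N-1}^2+G_N^2\le2V$. Therefore

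$$\sum_{i=0}^NG_i^2\le\frac{\Lambda}{\log T}V+2T(2V+4\Gamma)+2V.$$

Since $\Lambda/\log T\sim\mu/2$ and $T=o(\mu)$, the result follows from Lemma (4.5). □

**(4.11) Theorem:** Let $0<D<1$. For large $\kappa$ and

$$\delta\le D\sqrt{\frac{\log\log\kappa}{\kappa\log\kappa}},$$

every run on every $f\in\mathcal F_\kappa$ converges. Every infinite run satisfies (4.3) with $\Omega=3\kappa\mu/(1-D^2)$.

*Proof:* We may assume that $\delta=D(\kappa\mu)^{-1/2}$. By Lemma (4.9), (4.2) holds with $\Theta\sim2\mu$. Since $\beta\sim D^2/(2\mu)$, we have $\Theta\beta\to D^2<1$, and Theorem (4.1) applies. □

We finally show that neither the logarithms nor the constant can be improved.

**(4.12) Theorem:** Let $n\ge3$ and $D>1$. For large $\kappa$ and

$$\delta\ge D\sqrt{\frac{\log\log\kappa}{\kappa\log\kappa}},$$

there are a $C^\infty$ function $f\in\mathcal F_\kappa$ and a periodic, nonconvergent run. In this run all $\lambda_i>0$, and (1.6) holds at every step with $\rho=\kappa^{-1/2}$.

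*Proof:* We may assume that $\delta=D(\kappa\mu)^{-1/2}$. Fix $a\in(0,1/8)$ so small that

$$\Delta:=D^2\Big(\frac12-a\Big)\Big(\frac1{1+a}-\frac{1+a}2\Big)-\frac14>0.$$

Put

$$k=\lfloor(\tfrac12-a)\mu\rfloor,\qquad J=\lceil k/a\rceil,\qquad N=k+4+J,\qquad\theta=\exp(-k),\qquad\zeta=\kappa^{-1/4}.$$

Then $k!=\kappa^{1/2-a+o(1)}$, whereas $\exp(O(k))=\kappa^{o(1)}$. Thus $\theta$ is smaller than every fixed power of $1/k$, while $\delta$ and $\zeta$ are smaller than every fixed power of $\theta$.

We apply Lemma (3.6) to a polygon made of two convex arcs in almost perpendicular planes. We shall often use the following fact. In a convex polygon, among the vertices not on a given side, the least distance to the line of that side is attained at one of the two neighboring vertices.

*(a) The first arc.* Let $P_0,\dots,P_{k+2}$ be a plane arc, turning always in the same sense, with

$$\ell_0=\dots=\ell_k=1,\qquad\ell_{k+1}=\zeta,$$

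$$\eta_j=\theta a^{k-j}\frac{j!}{k!}\quad(1\le j\le k),\qquad\eta_{k+1}=\pi-2\theta.$$

Thus $\eta_j/\eta_{j+1}=a/(j+1)$ for $1\le j<k$, and $\eta_1=\kappa^{-1/2+a+o(1)}$.

The chord $P_0P_{k+2}$ has length $X=k+1+o(1)$. It makes an angle $\sim\theta/k$ with $w_0$ and an angle $\theta'\sim\theta$ with $w_k$. The arc and the chord bound a convex polygon $\Pi_1$, whose turning angle at $P_{k+2}$ is $2\theta-\theta'>0$.

Choose coordinates in which $P_0=0$, $P_{k+2}=Xe$ with $e=(1,0,0)$, and $\Pi_1\subset\{x_2\ge0,\ x_3=0\}$. Then

$$w_k=(\cos\theta',-\sin\theta',0),\qquad\mathbf n_{k+1}=(-\sin\theta',-\cos\theta',0).$$

*(b) The second arc.* Let $u=(0,\sin\tau,\cos\tau)$, with $|\tau|<\pi/2$, and put

$$w_{k+2}=-\theta e+\sqrt{1-\theta^2}\,u.$$

In place of $\tau$ we use the parameter

$$p=\langle\mathbf n_{k+1},w_{k+2}\rangle=\theta\sin\theta'-\sqrt{1-\theta^2}\cos\theta'\sin\tau,$$

restricted to $[\kappa^{-1/2+a/2},\kappa^{-1/2+2a}]$. On this interval $\sin\tau\sim\theta^2$, and the estimates which follow are uniform in $p$.

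Continue in the plane spanned by $e$ and $u$, turning toward $P_0$, with

$$\ell_{k+2}=\ell_{k+3}=1,\qquad\eta_{k+3}=1/X,\qquad\eta_{k+4}=\pi/2+\alpha.$$

This determines $P_{k+3}$, $P_{k+4}$ and $w_{k+4}$. We have $P_0-P_{k+4}=Yw_{k+4}-cw_{k+3}$, where $Y\sim k$ and $c\sim1$. Complete the polygon by

$$P_{k+4+j}=P_{k+4}+\frac jJ\,Yw_{k+4}-\frac{j(j-1)}{J(J-1)}\,cw_{k+3},\qquad0\le j\le J.$$

Then $P_N=P_0$. The last $J$ sides have length $\sim a$, and $\eta_i\sim2/(kJ)$ for $k+5\le i<N$.

This arc and the chord bound a convex polygon $\Pi_2$, with interior angle $\sim3/k$ at $P_0$. The lines of the first and last sides of the arc meet at a point $P^*=P_{k+2}+(3+o(1))w_{k+2}$, and $\Pi_2$ lies in the triangle $P_0P_{k+2}P^*$.

For $1\le i\le k+1$, $\mathbf n_i$ is the inward normal of the side $P_{i-1}P_i$ of $\Pi_1$. For $k+3\le i<N$, it is the inward normal of the side $P_{i-1}P_i$ of $\Pi_2$. Since $w_0=e+O(\theta)$, the latter statement also holds for $i=N$, with an error $O(k\theta)$, and $\sin\eta_0\sim3/k$. Since $w_{k+1}=-e+O(\theta)$, we have $\mathbf n_{k+2}=u+O(\theta)$ and $\sin\eta_{k+2}\sim1$.

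*(c) The gradients.* From (3.4) and (3.5),

$$q_0\sim\frac3{k\eta_1},\qquad q_j=1+\frac a{j+1}+O(\theta)\quad(1\le j<k),\qquad q_k\sim\frac12,\qquad q_{k+1}\sim p,$$

$$q_{k+2}\sim k,\qquad q_{k+3}\sim1,\qquad q_{k+4}\sim\frac{kJ}2,$$

$$q_i\sim2\quad(k+5\le i\le N-2),\qquad q_{N-1}\sim1.$$

All are positive, and their product is $p\,\kappa^{1/2-a+o(1)}$. By continuity we can choose $p$ so that the product is $1$. Then $p=\kappa^{-1/2+a+o(1)}$.

Normalize $G_k=1$. The numbers $G_1,\dots,G_k$ increase, and

$$\begin{gathered}(1-o(1))(j/k)^a\le G_j=O\big((j/k)^a\big)\quad(1\le j\le k),\\ G_{k+1}\sim\tfrac12,\qquad G_i=\kappa^{-1/2+a+o(1)}\quad(k+2\le i\le N).\end{gathered}\tag{4.13}$$

*(d) The values.* For $0\le j<k$, the numbers $\|y_j\|$ are $O(k^{-a})$ and have a bounded sum. Both $\|y_k\|$ and $\|y_{k+1}\|$ tend to $\frac12$, and the remaining $\|y_i\|$ are at most $\kappa^{-3/8}$. Hence, over one period,

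$$\sum\|y_i\|^2\to\frac12,\qquad\sum\ell_i^2\sim(1+a)k,\qquad\sum G_{i+1}\ell_i\ge(1-o(1))\frac k{1+a}.$$

The sum $\sum S_{i+1,i}$ does not depend on the values $f_i$. Since $\kappa\delta^2k\to D^2(\frac12-a)$, (3.7) gives

$$\kappa\sum S_{i+1,i}\ge\Delta-o(1).$$

Choose the $f_i$ so that the $N$ numbers $S_{i+1,i}$ are equal. Then

$$S_{i+1,i}\ge\frac\Delta{2N\kappa},\qquad|f_i-f_j|=O(k/\kappa).\tag{4.14}$$

*(e) The other inequalities.* Let $j\ne i-1,i$. By (3.8) and (4.14), $S_{ij}>0$ as soon as

$$G_iH_{ij}\ge\kappa^{-1/2+a-o(1)}.\tag{4.15}$$

We verify (4.15) for all such pairs except $(i,j)=(k+3,k+1)$.

*Case $1\le i\le k+1$.* Here $G_i=\kappa^{o(1)}$, so it suffices to show that $H_{ij}\ge\sin\eta_1$. For vertices of $\Pi_1$ this follows from convexity.

For vertices of $\Pi_2$, consider the affine function $\langle\mathbf n_i,\,\cdot-P_i\rangle$. It is nonnegative at $P_0$, and we claim that it is at least $\zeta\theta$ at $P_{k+2}$ and at $P^*$. If $i\le k$, its value at $P_{k+2}$ is at least $\sin\theta-\zeta$, and $\langle\mathbf n_i,w_{k+2}\rangle=O(\theta^2)$. If $i=k+1$, its value there is $\zeta\sin2\theta$, and $\langle\mathbf n_i,w_{k+2}\rangle=p>0$. This proves the claim.

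Every vertex $P_j\ne P_0$ of $\Pi_2$ is a convex combination of $P_0,P_{k+2},P^*$, with weight at least $a/(4k)$ on the last two together. Thus $H_{ij}\ge a\zeta\theta/(4k)\ge\eta_1$.

In the two remaining cases, (4.13) shows that it suffices to prove $H_{ij}\ge\kappa^{-o(1)}$.

*Case $i=k+2$.* For $k+3\le j<N$, the relation $\mathbf n_{k+2}=u+O(\theta)$ gives $H_{ij}\ge k^{-O(1)}$.

For $0\le j\le k$, let $\mathbf n'$ be the inward normal of the side $P_{k+1}P_{k+2}$ of $\Pi_1$. Since $\mathbf n_{k+2}\perp w_{k+1}$, its projection on the plane of $\Pi_1$ is a multiple of $\mathbf n'$. The coefficient is

$$\frac{\langle w_{k+2},\mathbf n'\rangle}{\sin\eta_{k+2}}=\frac{\langle w_{k+2},w_k\rangle\langle w_k,\mathbf n'\rangle+O(p)}{\sin\eta_{k+2}}\sim2\theta^2,$$

because $\langle w_{k+2},w_k\rangle\sim-\theta$ and $\langle w_k,\mathbf n'\rangle=-\sin2\theta$. By convexity, $P_j$ is at distance at least $\theta$ from the line of that side. Hence $H_{ij}\ge\theta^3$.

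*Case $k+3\le i\le N$.* The side lengths of $\Pi_2$ and the sines of its angles are at least $k^{-O(1)}$. Hence $H_{ij}\ge k^{-O(1)}$ for all its vertices off the side $P_{i-1}P_i$. The error $O(k\theta)$ in $\mathbf n_N$ does not affect this bound.

At least one end of the chord is off that side. The points $P_1,\dots,P_k$ lie within $O(\theta)$ of points of the chord which are at distance at least $\frac12$ from both ends. They therefore satisfy a bound of the same form. So does $P_{k+1}$ when $i\ne k+3$, since it lies within $\zeta$ of $P_{k+2}$.

*The exceptional pair.* Expanding (2.5), we find

$$\begin{aligned}S_{k+3,k+1}={}&S_{k+3,k+2}+S_{k+2,k+1}+\langle y_{k+2}-s_{k+2},\,s_{k+1}\rangle\\&-\frac{\langle y_{k+1}-s_{k+1},\,y_{k+2}-s_{k+2}\rangle}{\kappa-1}.\end{aligned}$$

Here $\|s_{k+1}\|\le\kappa^{-3/4}$, $\|y_{k+2}-s_{k+2}\|=O(\kappa^{-3/8})$, and $\|y_{k+1}\|\le1$. The last two terms are thus $O(\kappa^{-9/8})$, and (4.14) gives $S_{k+3,k+1}>0$.

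All $S_{ij}$ with $i\ne j$ are therefore positive, and Lemma (2.7) supplies $f$. Since $\eta_{k+4}=\pi/2+\alpha$, we have $h_{k+4}=g_{k+4}$. The periodic sequence, started at $z_{k+4}$, is thus a run of (1.3). Finally, $\delta\sqrt\kappa\to0$, so (2.10) gives (1.6) with $\rho=(2-o(1))\kappa^{-1/2}$. □

## Conclusion

The tolerance of order $\kappa^{-2}$ which appears in the analysis of [1] can be raised to $(\frac23-o(1))\kappa^{-1/2}$ without losing the angle property, and asymptotically no further. The sufficient condition in Theorem (2.9) is explicit. For the initial tolerance $\cos85^\circ$ suggested in [1], it covers all $\kappa\le50$, whereas the bound in Theorem (1.7) requires $\kappa<2$.

Convergence has its own thresholds. If the search never increases $f$, the threshold is $\kappa^{-1/2}$. If the search is governed by (1.4) alone, the threshold for $n\ge3$ is smaller by the factor $\sqrt{\log\kappa/\log\log\kappa}$. This factor measures the precision saved by comparing function values.

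We have not estimated how large $\kappa$ must be for the examples to exist, and we have not determined the last threshold for $n=2$.

## References

[1] R. Klessig and E. Polak, Efficient implementations of the Polak-Ribière conjugate gradient algorithm, Memorandum ERL-M279, Electronics Research Laboratory, University of California, Berkeley, 1970.

[2] E. Polak and G. Ribière, Note sur la convergence de méthodes de directions conjuguées, Revue Française d'Informatique et de Recherche Opérationnelle, no. 16, 1969, pp. 35-43.

[3] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[4] M. L. Lenard, Practical convergence conditions for unconstrained optimization, Math. Programming, vol. 4, 1973, pp. 309-323.

[5] W. W. Hager and H. Zhang, A survey of nonlinear conjugate gradient methods, Pacific J. Optim., vol. 2, 2006, pp. 35-58.

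[6] M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, Lecture Notes in Mathematics, vol. 1066, Springer, 1984, pp. 122-141.

[7] A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Programming, vol. 161, 2017, pp. 307-345.

[8] B. Goujaud, A. Dieuleveut and A. Taylor, Counter-examples in first-order optimization: a constructive approach, arXiv:2303.10503.

[9] M. J. D. Powell, Restart procedures for the conjugate gradient method, Math. Programming, vol. 12, 1977, pp. 241-254.

[10] J. C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim., vol. 2, 1992, pp. 21-42.
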